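# Online Minimax Flow over Meshed Networks: The Ramp–Congestion Trade-off and Microgrid Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online minimax flow problem, ramp-limited suppliers must meet demands as they are revealed, while keeping the largest ratio of flow to capacity small. We determine the cost of not knowing the future, for linear (DC) flows on arbitrary connected graphs and suppliers without hard output bounds. Let $n$ bound the numbers of vertices and edges and the time a supplier needs to ramp across the capacity of its edges. For $1/n\le\varepsilon\le\ln n$, we construct a centralized controller that ramps $1+\varepsilon$ times faster than a clairvoyant operator. Its congestion is within a factor $O(\varepsilon^{-1}\log^2 n)$ of the clairvoyant optimum whenever that optimum has no overload. This factor is optimal for $n^{-\kappa}\le\varepsilon\le\kappa\ln n$, where $\kappa>0$ is a constant, even given exact forecasts $n^\kappa$ steps ahead. For $\varepsilon\le1$, affine policies can lose a factor $\Omega(\sqrt N)$ on $N$ vertices, and a factor $\Omega(\log n)$ is unavoidable on some trees. The upper bound also holds for the linear steady-state model of droop-controlled microgrids.

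## 1 Introduction

#### Problem description and motivation

A line of a power network fails or is disconnected when its flow exceeds its capacity. To prevent such faults, Coraggio, Jafarpour, Bullo and di Bernardo [1] choose the suppliers' outputs so as to minimize the largest ratio of flow to capacity. For acyclic graphs and fixed demands, they prove that consensus of the *maximum downstream flows* implies optimality.

Their motivation, however, is dynamic. In their simulations, a fault occurs because the dispatch lags behind a change in demand. They propose a heuristic online controller for this situation and leave cyclic networks open.

Faster computation removes only part of the lag, because suppliers have ramp limits. The best dispatch now depends on the demands that will come later. We therefore ask: if an operator who knows all future demands can keep the congestion low, how well can one do without that knowledge? We answer this question, up to a constant factor in the worst case, for networks of arbitrary topology.

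#### Literature on online optimization problems

Our problem is related to convex body chasing, where the total distance moved is minimized. In dimension $d$, a competitive ratio $O(d)$ is achievable [2], [3], and a polynomial dependence on $d$ is necessary [4]. For packing and covering constraints with nonnegative coefficients, [5] obtains a logarithmic ratio for total $\ell_1$ movement by relaxing the packing constraints. These results do not bound the movement at each step, and flow constraints in meshed networks have coefficients of both signs.

Giving an online algorithm extra speed is a standard device in scheduling [6]. With speed $1+\varepsilon$, the backlog in the variable-processor cup game is $O(\varepsilon^{-1}\log n)$ [7]. Pursuit of an imprecisely observed target has been studied in the Euclidean norm [8].

#### Literature on ramp-limited dispatch

A demand sequence that is feasible in hindsight can defeat a causal operator [9]. Existing remedies start from a prescribed uncertainty set, and either optimize over affine policies [9], [10] or compute safe dispatch sets [11]. We know of no earlier subpolynomial bound on the gap between causal and clairvoyant congestion in general meshed networks.

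#### Contributions

We consider linear flows, symmetric ramp limits, no hard output bounds, and demands that a clairvoyant operator can serve without overload. The size $n$ of a network is defined in Section 2.

1. For $1/n\le\varepsilon\le\ln n$, we give a deterministic centralized controller with ramp factor $1+\varepsilon$ and competitive ratio $O(\varepsilon^{-1}\log^2 n)$. The bound is independent of the horizon and of the line reactances (Theorem 4.5).
2. We prove a matching lower bound for $n^{-\kappa}\le\varepsilon\le\kappa\ln n$, which holds even with long exact forecasts (Theorem 5.3). In this range, the product of the ramp headroom $\varepsilon$ and the best worst-case congestion factor is $\Theta(\log^2 n)$.
3. For $\varepsilon\le 1$, we show that affine policies can be exponentially worse than our controller (Proposition 5.4), and that some trees force a logarithmic loss (Proposition 5.5).
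4. We transfer the upper bound to the steady-state microgrid model of [1]. We also show that the consensus heuristic of [1] can be unstable (Section 6).

The closest results in form are those of [5] and [7]. Unlike them, we handle signed constraints and a speed limit at every step together. Our construction uses the binary decomposition of time of Bentley and Saxe [12] and the exponential potential of Spencer [13]. The key step is to choose each estimate of the clairvoyant trajectory so that its later corrections cancel like martingale differences.

## 2 Review of flow networks

#### Flow networks

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N$ vertices and $N_{\mathcal E}$ edges. The vertices are divided into $N_{\rm s}$ suppliers and at least one consumer. Edge $\{i,j\}$ has a weight $A_{ij}>0$ and a capacity $\bar f_{ij}>0$.

#### Flows

Injections $m\in\mathbb R^N$ with zero sum determine unique flows through
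$$f_{ij}=A_{ij}(\theta_i-\theta_j),\qquad \sum_{j}f_{ij}=m_i .$$
On an acyclic graph, these are the flows considered in [1].

#### Commodity

Time is discrete, and the consumers' demands vary with $t=0,1,\dots$. A *dispatch* $x\in\mathbb R^{N_{\rm s}}$ lists the suppliers' outputs. It is *balanced* at time $t$ if its sum equals the total demand. Its *congestion* is then
$$J(x,t)=\max_{e\in\mathcal E}|f_e|/\bar f_e .$$
For $\xi\in\mathbb R^{N_{\rm s}}$ with zero sum, $\|\xi\|_{\rm f}$ denotes the congestion of $\xi$ when all demands are zero.

#### Ramp limits

Supplier $i$ has a ramp limit $\rho_i>0$, and we write $\|\xi\|_{\rm r}=\max_i|\xi_i|/\rho_i$. A *schedule* is a sequence of balanced dispatches $y(t)$ with $\|y(t)-y(t-1)\|_{\rm r}\le1$. Its initial value is free. Let
$$\Lambda=\max_{i\text{ supplier}}\ \frac1{\rho_i}\sum_{e\ni i}\bar f_e .$$
The network has *size at most $n$* if $n\ge\max\{N,N_{\mathcal E},\Lambda,3\}$.

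**Lemma 2.1 (Flows).**

(i) If $\xi$ has zero sum, then $\|\xi\|_{\rm r}\le\Lambda\|\xi\|_{\rm f}$.

(ii) If $x,x'$ are balanced at time $t$, then $|J(x,t)-J(x',t)|\le\|x-x'\|_{\rm f}\le J(x,t)+J(x',t)$.

(iii) Every edge satisfies $|f_e|\le\|m\|_1/2$.

*Proof.* Conservation at the suppliers gives (i), and linearity gives (ii). Flow runs from higher to lower potential, so it decomposes into paths from sources to sinks. This gives (iii). ∎

## 3 Problem formulation

**Definition 3.1 (Clairvoyant congestion).** For a finite or infinite demand sequence, let
$$J^{\rm off}=\inf_{\text{schedules }y}\ \sup_t J(y(t),t).$$
The sequence is *serviceable* if $J^{\rm off}\le1$.

A *controller* knows the network and chooses $x(t)$ from the demands up to time $t$. It has *preview* $h$ if it sees the demands up to time $t+h$.

**Definition 3.2 (Guarantee).** A controller *achieves $(\sigma,\alpha)$* if, on every serviceable sequence, its dispatch is balanced and
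$$\|x(t)-x(t-1)\|_{\rm r}\le\sigma,\qquad J(x(t),t)\le\alpha\qquad\text{for all }t.$$

**Problem 3.3 (Online minimax flow problem).** Given $n$ and $\varepsilon$, find the least $\alpha$ such that $(1+\varepsilon,\alpha)$ is achievable on every network of size at most $n$.

Our controller satisfies the stronger bound $J\le\alpha J^{\rm off}$, so it prevents all faults when $J^{\rm off}<1/\alpha$. Randomization does not improve the expected congestion. Indeed, by convexity, the mean of a randomized controller does at least as well.

**Remark 3.4 (Output bounds).** With hard output bounds, causality can make even balance impossible, as is well known [9]. Let two suppliers have range $[1,3]$, with $\rho_1=2$ and $\rho_2<1/\sigma$. Let the demand jump from $4$ to either $2$ or $6$. A clairvoyant operator holds supplier 2 at $1$ or at $3$, but no controller is ready for both cases. Remark 4.6 treats output ranges as ratings instead.

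## 4 Tracking reformulation of the minimax flow problem

Let $z(t)$ be a *reference*, that is, a balanced dispatch available at time $t$. It need not respect the ramp limits. Its distance from the set of schedules is
$$\delta^*=\inf_{\text{schedules }y}\ \sup_t\|y(t)-z(t)\|_{\rm f}.$$
We first track $z$ over a bounded horizon with a given tolerance, and then remove both restrictions.

### 4.1 Tracking over a bounded horizon

Fix a tolerance $\delta>0$, a horizon $T=2^L$ with $L\ge1$, an integer $M\ge2$, and
$$\lambda\ge\max\{L,\ \ln(4TM(N_{\rm s}+N_{\mathcal E}))\}.\tag{4.1}$$

Let $\mathcal Y_t$ be the set of schedules on $\{0,\dots,t\}$ with $\|y(s)-z(s)\|_{\rm f}\le\delta$ for all $s\le t$. It is a compact polytope. Members of $\mathcal Y_t$ restrict to members of $\mathcal Y_s$ for $s\le t$.

For $s\ge1$, let $\ell(s)$ be the largest power of two dividing $s$, and put
$$s^+=s+\ell(s),\qquad \Delta_sy=y(s)-y(s-\ell(s)).$$

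A *run* proceeds for $t=1,\dots,T$, as long as $\mathcal Y_t\ne\varnothing$. At time $t$, it uses a price vector $g_t$, defined below, to select an estimate
$$y^t\in\arg\max_{y\in\mathcal Y_t}\ g_t^{\mathsf T}\Delta_ty .\tag{4.2}$$
The increment estimated at time $s$ is revised at time $s^+$ by the *correction*
$$c_s=\Delta_sy^{s^+}-\Delta_sy^s .$$
Both estimates restrict to members of $\mathcal Y_s$, and $y^s$ is the maximizer in (4.2). Hence
$$g_s^{\mathsf T}c_s\le0,\qquad \mathbf 1^{\mathsf T}c_s=0,\qquad \|c_s\|_{\rm r}\le2\ell(s),\qquad \|c_s\|_{\rm f}\le4\delta.\tag{4.3}$$

The run applies the latest estimated step $v_t=y^t(t)-y^t(t-1)$ at once, and spreads $c_s$ over $M\ell(s)$ steps. Its output is
$$u(t)=z(0)+\sum_{s=1}^t v_s+\sum_{s:\,s^+\le t}\min\Big\{1,\frac{t-s^+}{M\ell(s)}\Big\}\,c_s .\tag{4.4}$$
The corrections still pending at time $t$ are indexed by
$$\mathcal P(t)=\{s\ge1:\ 0\le t-s^+<M\ell(s)\}.$$

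The *age* of $s\in\mathcal P(t)$ is $(t-s)/\ell(s)$, which lies in $[1,M+1)$. Given $r\ge1$ with $2^r\le M$ and a parity, the corresponding *class* consists of the $s\in\mathcal P(t)$ whose age is in $[2^r,2^{r+1})$ and for which $\log_2\ell(s)$ has that parity.

**Lemma 4.1 (Separation).** Let $t\le T$. At most $L$ members of $\mathcal P(t)$ lie in no class. A class with index $r$ has at most $2^{r-1}L$ members. Any two members $p<s$ of a class satisfy $p^+<s$.

*Proof.* Since $2\ell(s)\le s^+\le T$, there are at most $L$ values of $\ell(s)$. For each value, the possible ages are spaced by $2$. So at most one is in $[1,2)$, and at most $2^{r-1}$ are in $[2^r,2^{r+1})$.

Two members with the same $\ell$ differ by at least $2\ell$, which gives the last claim for them. Otherwise, name the two members so that $\ell(p)\ge4\ell(s)$. Then
$$t-p^+\ge(2^r-1)\ell(p)\ge2^{r+1}\ell(s)>t-s,$$
so $p<p^+<s$. ∎

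We now define the prices. A *meter* of time $t$ is a family of vectors $(w_s)_{s\in\mathcal P(t)}$ that acts on zero-sum vectors $c$ in one of the two ways
$$w_s^{\mathsf T}c=\pm\frac{c_i}{2\ell(s)\rho_i},\qquad\quad w_s^{\mathsf T}c=\pm\Big(1-\frac{t-s^+}{M\ell(s)}\Big)\frac{f_e(c)}{4\delta\bar f_e}.$$
Here $c_i$ is the entry of $c$ at supplier $i$, and $f_e(c)$ is the flow that $c$ produces on edge $e$. The sign and the supplier or edge are the same for all $s$. By (4.3), $|w_s^{\mathsf T}c_s|\le1$.

A *test* $X$ consists of a time $t\le T$, a nonempty class of $\mathcal P(t)$, and a meter $(w^X_s)$ of time $t$. We write $s\in X$ for membership in the class, and $|X|$ for its cardinality. All tests are known when the run starts, and by (4.1) there are at most $e^\lambda$ of them. Put $\eta_X=\sqrt{2\lambda/|X|}$ and
$$W_X(s)=\prod_{p\in X,\ p<s}\exp\!\big(\eta_X(w^X_p)^{\mathsf T}c_p-\eta_X^2/2\big),$$
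$$g_s=\sum_{X\ni s}W_X(s)\,e^{-\eta_X^2/2}\sinh(\eta_X)\,w^X_s .\tag{4.5}$$
By Lemma 4.1, every correction appearing in $g_s$ is known strictly before time $s$. The run is therefore well defined and causal.

**Lemma 4.2 (Cancellation of corrections).** If $t\le T$ and $\mathcal Y_t\neq\varnothing$, then every meter of time $t$ satisfies
$$\sum_{s\in\mathcal P(t)}w_s^{\mathsf T}c_s\le8\lambda\sqrt M .$$

*Proof.* For $|a|\le1$, convexity and $\cosh\eta\le e^{\eta^2/2}$ give
$$e^{\eta a-\eta^2/2}\le1+a\,e^{-\eta^2/2}\sinh\eta .$$

For any test $X$, the members with $s^+\le t$ form an initial segment of its class, by Lemma 4.1. Let $\overline W_X$ be the product of the exponential factors over this segment. Applying the inequality to one factor at a time gives
$$\overline W_X\le1+\sum_{s\in X,\ s^+\le t}W_X(s)\,e^{-\eta_X^2/2}\sinh(\eta_X)\,(w_s^X)^{\mathsf T}c_s .$$
Summing over all tests and using (4.5) and (4.3), we obtain
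$$\sum_X\overline W_X\le e^\lambda+\sum_{s:\,s^+\le t}g_s^{\mathsf T}c_s\le e^\lambda .$$

If $X$ is a test of time $t$, the segment is its whole class. If that class has index $r$, then $\overline W_X\le e^\lambda$ yields
$$\sum_{s\in X}(w_s^X)^{\mathsf T}c_s\le\sqrt{2\lambda|X|}\le2^{r/2}\lambda .$$
Adding both parities, all $r$, and the members in no class gives at most
$$L+2\lambda\sum_{r\ge1:\,2^r\le M}2^{r/2}\le\lambda+7\lambda\sqrt M\le8\lambda\sqrt M.\qquad∎$$

**Lemma 4.3 (One run).** If $1\le t\le T$ and $\mathcal Y_t\ne\varnothing$, then $u(t)$ is balanced and
$$\|u(t)-u(t-1)\|_{\rm r}\le1+\frac{16\lambda}{\sqrt M},\qquad\|u(t)-z(t)\|_{\rm f}\le34\lambda\sqrt M\,\delta .$$

*Proof.* From (4.4),
$$u(t)-u(t-1)=v_t+\sum_{s\in\mathcal P(t-1)}\frac{c_s}{M\ell(s)} .$$
Since $\|v_t\|_{\rm r}\le1$, the first bound follows from Lemma 4.2 for the supplier meters.

Call $(s-\ell(s),s]$ the block of $s$. The block of $t$ is partitioned by $(t-1,t]$ and the blocks of those $s$ with $s^+=t$. Hence
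$$\Delta_ty^t=v_t+\sum_{s:\,s^+=t}(\Delta_sy^s+c_s).$$
Summing this identity over the times $1,\dots,t$ gives
$$\sum_{s:\,s\le t<s^+}\Delta_sy^s=\sum_{s=1}^tv_s+\sum_{s:\,s^+\le t}c_s .$$

The indices on the left correspond to the nonzero binary digits of $t$. There are at most $L$ of them, and their blocks partition $(0,t]$. Therefore
$$u(t)-z(t)=\sum_{s:\,s\le t<s^+}\Delta_s(y^s-z)-\sum_{s\in\mathcal P(t)}\Big(1-\frac{t-s^+}{M\ell(s)}\Big)c_s .$$
Every term has zero sum, so $u(t)$ is balanced. In the norm $\|\cdot\|_{\rm f}$, the first sum is at most $2L\delta$. The second is at most $32\lambda\sqrt M\delta$, by Lemma 4.2 for the edge meters. ∎

### 4.2 Unbounded horizon and unknown tolerance

**Proposition 4.4 (Tracking).** Let the network have size at most $n$, and let $1/n\le\varepsilon\le\ln n$. There is a deterministic causal rule that, for every reference with $\delta^*\le2$, produces balanced dispatches with
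$$\|x(t)-x(t-1)\|_{\rm r}\le1+\varepsilon,\qquad\|x(t)-z(t)\|_{\rm f}\le C_0\frac{\ln^2n}{\varepsilon}\,\delta^* ,$$
where $C_0$ is an absolute constant. The rule does not need to know $\delta^*$. If $z$ respects the ramp limits from some time on, then $x=z$ after finitely many further steps.

*Proof.* We may assume that $n$ exceeds a large absolute constant, at the cost of increasing $C_0$. Let $T$ be the power of two in $[n^4,2n^4)$, and put
$$\lambda=10\ln n,\qquad M=\lceil32\lambda/\varepsilon\rceil^2,\qquad\beta=34\lambda\sqrt M\le1122\lambda^2/\varepsilon .$$
For large $n$, we have $M\le n^3$, condition (4.1) holds, and $T\ge8\Lambda\beta/\varepsilon$. By Lemma 4.3, a run has ramp factor at most $1+\varepsilon/2$ and tracking error at most $\beta\delta$.

The rule outputs $x(t)=u(t)+q$, where $q$ is a zero-sum *backlog*. Initially $u(0)=z(0)$, $q=0$, $\delta=0$, and no run is open. We use two operations.

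- To *close* a run at time $t-1$, add $u(t-1)-z(t-1)$ to $q$ and reset $u(t-1)=z(t-1)$. This leaves $x(t-1)$ unchanged.
- To *raise* $\delta$ when a set $\mathcal Y$ is empty, replace $\delta$ by twice the least tolerance that makes this set nonempty.

Raising at least doubles $\delta$, and always leaves $0<\delta\le2\delta^*\le4$. At each time $t\ge1$, the rule does the following.

1. If the open run has made $T$ steps, close it. Otherwise, if a run is open and $z(t)$ makes its set $\mathcal Y$ empty, close it and raise $\delta$.
2. If no run is open and $\|z(t)-z(t-1)\|_{\rm r}>1$, open one with time origin $t-1$. First raise $\delta$ if its set $\mathcal Y_1$ would be empty.
3. If a run is open, obtain $u(t)$ from (4.4). Otherwise set $u(t)=z(t)$.
4. Scale $q$ towards zero, reducing $\|q\|_{\rm r}$ by $\min\{\varepsilon/2,\|q\|_{\rm r}\}$.

The output is balanced, and its ramp factor is at most $1+\varepsilon/2+\varepsilon/2$.

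We show by induction that $\|q\|_{\rm f}\le\beta\delta$ after step 1. By Lemma 2.1(i), step 4 either sets $q=0$ or lowers $\|q\|_{\rm f}$ by at least $\varepsilon/(2\Lambda)$. A run of $T$ steps therefore clears the old backlog, and closing it adds at most $\beta\delta$. If a run is closed early, the backlog is at most $2\beta\delta$ for the old $\delta$, and $\delta$ is then at least doubled. This completes the induction.

It follows that $\|x(t)-z(t)\|_{\rm f}\le2\beta\delta\le4\beta\delta^*$. Finally, once $z$ respects the ramp limits, no new run opens. The last run closes, and $q$ vanishes within $T$ more steps. ∎

Tracking the static minimax dispatch now gives the main result.

**Theorem 4.5 (Online minimax flow).** There is an absolute constant $C$ such that the following holds for every connected network of size at most $n$ and every $\varepsilon\in[1/n,\ln n]$. A deterministic controller without preview produces, on every serviceable demand sequence, balanced dispatches with
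$$\|x(t)-x(t-1)\|_{\rm r}\le1+\varepsilon,\qquad J(x(t),t)\le C\,\frac{\ln^2n}{\varepsilon}\,J^{\rm off}\qquad\text{for all }t .$$
If the demands become constant, it reaches an exact minimizer of $J$ in finite time. Each step requires $O(1)$ linear programs with $n^{O(1)}$ variables and constraints, and $n^{O(1)}$ evaluations of elementary functions.

*Proof.* Let $z(t)$ minimize $J(\cdot,t)$ over balanced dispatches, with a fixed rule for ties. This is a linear program, and $J(z(t),t)\le J^{\rm off}$. Lemma 2.1(ii) gives $\delta^*\le2J^{\rm off}\le2$ and
$$J(x(t),t)\le J(z(t),t)+\|x(t)-z(t)\|_{\rm f}.$$
Now apply Proposition 4.4. If the demands become constant, so does $z$. The operation count holds because $T$ and the number of tests are polynomial in $n$. ∎

**Remark 4.6 (Further ratings).** The proof uses only Lemma 2.1(i) and the fact that $J$ is the largest modulus of $n^{O(1)}$ affine functions of $x$ with time-independent linear parts. We may thus include in $J$, and in $J^{\rm off}$, the loadings after every single-line outage that leaves the graph connected. We may also include each supplier's distance from the center of its range, divided by the half-width. All these ratings are then exceeded by at most the factor in Theorem 4.5, with a larger $C$.

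## 5 Limits of online control

### 5.1 Networks with prescribed flow sensitivities

**Lemma 5.1 (Realization).** Let *rows* $b_1,\dots,b_K\in\mathbb R^p$ and ramp limits $\rho_1,\dots,\rho_p$ be given. Let $U\ge2$ bound $p$, $K$, all $|b_{ki}|$ and all $1/\rho_i$. There is a network with $2(p+K+1)$ vertices, weights in $[1/2,3/2]$ and size at most $U^{O(1)}$, which has $p$ variable demands, $p$ suppliers with these ramp limits, and one balancing supplier.

Write $d,x\in\mathbb R^p$ for the deviations of these demands and outputs from a base value. Then:

(i) every balanced dispatch has $J\ge\max_k|b_k^{\mathsf T}(x-d)|$;

(ii) a sequence $d(t)$ with $\|d(t)\|_\infty\le U$ is serviceable if some sequence $y(t)$ respects the ramp limits and satisfies $\|y(t)\|_\infty\le U$ and $|b_k^{\mathsf T}(y(t)-d(t))|\le1$ for all $k,t$.

*Proof.* Take $P=p+1$ suppliers $0,\dots,p$, with $\rho_0=4U^2$. Supplier $i$ produces $3U^2+x_i$. It is joined by an edge of weight $1$ to its own consumer, whose demand is $3U^2+d_i$, with $d_0=0$. The rest of the network sees the zero-sum injection $\xi=x-d\in\mathbb R^P$.

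Extend $b_k$ by a zero entry and subtract its mean. This does not change $b_k^{\mathsf T}\xi$. Put
$$\nu=\frac1{4U^2},\qquad\Gamma=\frac{2\nu^2}{P+2}\sum_kb_kb_k^{\mathsf T}.$$
For each $k$, add two consumers $k^\pm$ with zero demand. Join $k^\pm$ to supplier $i$ with weight $1\pm\nu b_{ki}$, and join $k^+$ to $k^-$ with weight $1$. Join suppliers $i\ne j$ with weight $1-\Gamma_{ij}$. All weights lie in $[1/2,3/2]$.

Normalize the vector $\theta$ of supplier potentials to have zero sum. Conservation at $k^\pm$ gives
$$\theta_{k^\pm}=\pm\nu b_k^{\mathsf T}\theta/(P+2).$$
The suppliers send $2K\theta-\Gamma\theta$ to these vertices. Since $\Gamma\mathbf 1=0$, they send $P\theta+\Gamma\theta$ along the direct edges. Thus $\xi=(2K+P)\theta$.

Give the edge $\{k^+,k^-\}$ capacity $2\nu/((P+2)(2K+P))$. Its loading is then exactly $|b_k^{\mathsf T}\xi|$, which proves (i).

Give every other edge capacity $4U^2$. In (ii), balance requires $|y_0|\le2U^2$, so supplier $0$ respects its ramp limit. The edges to the suppliers' own consumers carry at most $4U^2$. The remaining edges carry at most $\|\xi\|_1/2\le2U^2$, by Lemma 2.1(iii). This proves (ii). The quantities $N$, $N_{\mathcal E}$ and $\Lambda$ are polynomial in $U$. ∎

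The next lemma is an instance of the fourth moment method [14].

**Lemma 5.2 (Sign patterns).** Let an index set be divided into at most $L$ groups of at most $R$ elements, where $R$ is a power of two. There is a set of at most $2^L(2R)^4$ sign vectors $\chi$ such that every real vector $\xi$ satisfies
$$\max_\chi\chi^{\mathsf T}\xi\ge\|\xi\|_1/\sqrt{3R}.$$

*Proof.* Random polynomials of degree at most three over the field with $2R$ elements give $R$ uniform, four-wise independent signs $\zeta$, on a sample space of size $(2R)^4$. Use the same $\zeta$ in every group, multiplied by an arbitrary sign for each group.

For a group $G$, the variable $Z=\zeta^{\mathsf T}\xi_G$ has $\mathbb EZ^2=\|\xi_G\|_2^2$ and $\mathbb EZ^4\le3\|\xi_G\|_2^4$. Hölder's inequality gives
$$\mathbb E|Z|\ge\|\xi_G\|_2/\sqrt3\ge\|\xi_G\|_1/\sqrt{3R}.$$
Sum over the groups, choose $\zeta$ attaining at least the mean, and then choose the group signs. ∎

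### 5.2 A matching lower bound

**Theorem 5.3 (Optimality of the trade-off).** There is an absolute constant $\kappa>0$ with the following property. For all large $n$ and all $\varepsilon\in[n^{-\kappa},\kappa\ln n]$, there is a network of size at most $n$, with weights in $[1/2,3/2]$, on which every controller achieving $(1+\varepsilon,\alpha)$ has
$$\alpha\ge\kappa\,\frac{\ln^2n}{\varepsilon}.$$
This holds even for controllers with preview $\lfloor n^\kappa\rfloor$.

*Proof.* We hide tasks on $L$ time scales. The clairvoyant operator performs them before they are revealed, whereas a controller must catch up using its spare ramp rate.

Fix integers $h\ge1$ and $L\ge200\varepsilon$. Let $M\ge4$ be the largest power of two with $\sqrt M\le L/(100\varepsilon)$, and let $H=2M4^Lh$.

*Jobs.* A *job* of level $j\in\{1,\dots,L\}$ is an interval $I=(e_I-\tau_I,e_I]\subseteq(0,H]$, where $\tau_I=4^jh$ divides $e_I$. For $0\le t<2H$ and $R\in\{1,2,4,\dots,M\}$, let
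$$\mathcal A(t,R)=\{I:\ (R-1)\tau_I\le t-e_I<(2R-1)\tau_I\}.$$
This family has at most $R$ jobs of each level, and all of them end by time $t$. If $I,I'$ belong to it and $\tau_{I'}\le\tau_I/4$, then
$$e_{I'}-\tau_{I'}>t-2R\tau_{I'}\ge e_I+(R/2-1)\tau_I .$$
Hence the first halves of its jobs are pairwise disjoint. For $R\ge2$, the jobs themselves are pairwise disjoint. Equip each family with the patterns $\chi$ of Lemma 5.2, grouping by level.

*Network.* Take one supplier for each job $I$, and one for each triple $\pi=(t,R,\chi)$. All have ramp limit $1$. Apply Lemma 5.1 with the rows that represent
$$\frac{2L^2}{\varepsilon^2}\Big(\xi_\pi-\frac12\sum_{I\in\mathcal A(t,R)}\chi_I\tau_I\xi_I\Big)\qquad\text{for each }\pi=(t,R,\chi),\tag{5.1}$$
$$\frac12\sum_{I\in\mathcal A(t,M)}\chi_I\xi_I\qquad\text{for each }(t,M,\chi).\tag{5.2}$$

*Demands.* Given signs $s_I\in\{\pm1\}$, let
$$d_I(t')=s_I\mathbf 1[t'>e_I+h],\qquad d_\pi(t')=\mathbf 1[t'>t]+\frac12\sum_{I\in\mathcal A(t,R)}\chi_I\tau_Id_I(t').$$

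These demands are serviceable for every choice of signs. Let $y_I$ move linearly from $0$ to $s_I$ during the first half of $I$, and be constant otherwise. Define $y_\pi$ by the formula for $d_\pi$, with $y_I$ in place of $d_I$.

The first halves are disjoint and end by time $t$, so $y_\pi$ changes by at most $1$ per step. The rows (5.1) vanish on $y-d$. The difference $y_I-d_I$ has modulus at most $1$ and vanishes outside $(e_I-\tau_I,e_I+h]$. So at any time at most two terms of (5.2) are nonzero, and Lemma 5.1(ii) applies.

*Constraints on the controller.* Let a controller with preview $h$ achieve $(1+\varepsilon,\alpha)$. We show that $\alpha\ge L^2/(2000\varepsilon)$, and so may assume $\alpha\le L^2/\varepsilon$. By (5.1), at all times $t'$,
$$\Big|x_\pi(t')-\mathbf 1[t'>t]-\frac12\sum_{I\in\mathcal A(t,R)}\chi_I\tau_Ix_I(t')\Big|\le\frac\varepsilon2 .$$
Take $t'=t$ and $t'=t+1$, and use $x_\pi(t+1)-x_\pi(t)\le1+\varepsilon$. This gives
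$$\sum_{I\in\mathcal A(t,R)}\chi_I\tau_I\big(x_I(t+1)-x_I(t)\big)\le4\varepsilon$$
for every pattern. By Lemma 5.2,
$$\sum_{I\in\mathcal A(t,R)}\tau_I\,|x_I(t+1)-x_I(t)|\le4\varepsilon\sqrt{3R}.\tag{5.3}$$

For $I\in\mathcal A(t,M)$, we have $d_I(t)=s_I$. Thus (5.2) and Lemma 5.2 give
$$\sum_{I\in\mathcal A(t,M)}|x_I(t)-s_I|\le2\alpha\sqrt{3M}.\tag{5.4}$$

*Choice of signs.* The dispatch $x(e_I)$ depends only on the signs of jobs that end before $e_I$. We can therefore choose the signs, in order of end time, so that $s_Ix_I(e_I)\le0$ for all $I$.

Let $V_I$ be the total variation of $x_I$ on $[e_I,e_I+(2M-1)\tau_I]$. For each of the $M\tau_I$ times $t$ with $I\in\mathcal A(t,M)$, we have $1\le|x_I(t)-s_I|+V_I$. Therefore
$$\tau_I\le\frac1M\sum_{t:\,I\in\mathcal A(t,M)}|x_I(t)-s_I|+\tau_IV_I .$$

Each step $t\to t+1$ counted in $V_I$ has $I\in\mathcal A(t,R)$ for exactly one $R$. Sum over all jobs, using $\sum_I\tau_I=LH$, (5.3) and (5.4):
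$$LH\le2H\Big(\frac{2\sqrt3\,\alpha}{\sqrt M}+4\sqrt3\,\varepsilon\sum_R\sqrt R\Big)\le H\Big(\frac{7\alpha}{\sqrt M}+50\varepsilon\sqrt M\Big).$$
Since $50\varepsilon\sqrt M\le L/2$ and $\sqrt M\ge L/(100\sqrt2\,\varepsilon)$, we conclude that
$$\alpha\ge\frac{L\sqrt M}{14}\ge\frac{L^2}{2000\varepsilon}.$$

*Size.* The numbers of suppliers and rows, the coefficients, and the values of $y$ and $d$ are bounded by a fixed polynomial in $2^L$, $h$ and $1+1/\varepsilon$. By Lemma 5.1, so is the size of the network. Take $L=\lfloor\kappa_1\ln n\rfloor$ for a small constant $\kappa_1>0$. Then take $\kappa$ sufficiently small in terms of $\kappa_1$, and $h=\lfloor n^\kappa\rfloor$. The size is at most $n$, the condition $L\ge200\varepsilon$ holds, and the stated bound follows. ∎

Theorems 4.5 and 5.3 solve Problem 3.3 up to a constant factor in this range of $\varepsilon$. The answer is $\Theta(\varepsilon^{-1}\log^2n)$.

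### 5.3 Affine controllers and acyclic networks

A controller is *affine* if each $x(t)$ is an affine function of the demands up to time $t$. This covers fixed participation factors and linear feedback. The next result shows that a nonlinear rule is needed in Theorem 4.5. Its proof adapts the classical Hadamard example of a subspace with no projection of small norm [15].

**Proposition 5.4 (Affine controllers).** For every power of two $p\ge2$, there is a network with $O(p)$ vertices and size $p^{O(1)}$ on which every affine controller achieving $(\sigma,\alpha)$ has $2\sigma+\alpha\ge\sqrt p/2$.

*Proof.* Let $S$ be the Sylvester–Hadamard matrix divided by $\sqrt p$. It is symmetric and orthogonal, and has trace zero. Thus $\Pi=(I+S)/2$ is a projection of trace $p/2$. Apply Lemma 5.1 with $\rho_i=1/\sqrt p$ and with the rows of $I$ and of $p(I-\Pi)$.

Consider $d(0)=0$ and $d(t)=\pm v$ for $t\ge1$. These sequences are serviceable if $\|v\|_\infty\le1/\sqrt p$, by taking $y=d$. They are also serviceable if $v$ is a column of $\Pi$, by taking $y=0$.

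Let $Q$ be the linear part of the map $d(1)\mapsto x(1)$. Take half the difference of the responses to $v$ and $-v$. With $\|\cdot\|_\infty$ denoting the largest absolute row sum, we get
$$\|Q\|_\infty\le\sigma,\qquad\|(I-\Pi)(Q-I)\|_\infty\le\frac\alpha{\sqrt p},\qquad\max_{i,j}|(Q\Pi)_{ij}|\le\frac\sigma{\sqrt p}.$$
Now take traces in
$$I-\Pi=\Pi Q-SQ-(I-\Pi)(Q-I).$$
The entries of $S$ have modulus $1/\sqrt p$, so $p/2\le(\sigma+\sigma+\alpha)\sqrt p$. ∎

**Proposition 5.5 (Acyclic networks).** For every integer $L\ge1$, there is an acyclic network of size $2^{O(L)}$ on which every controller without preview achieving $(2,\alpha)$ has $\alpha\ge(L-1)/4$.

*Proof.* Place suppliers $0,\dots,2^L$ on a path with unit capacities. Attach to each a consumer with initial demand $L$, through an edge of capacity $2L$. A *$j$-block* consists of the path edges between two consecutive multiples of $2^j$.

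Time is divided into phases $j=1,\dots,L$. Phase $j$ lasts $\tau_j=6^{L-j}$ steps and ends at time $t_j$. A supplier at an odd multiple of $2^{j-1}$ has ramp limit $1/\tau_j$. The two end suppliers have ramp limit $1$.

At time $t_j+1$, in every $j$-block, one unit of demand is transferred between the left end and the midpoint. For a fixed dispatch, this adds the same value $\pm1$ to every flow in the left half. A clairvoyant operator makes the same transfer in supply at a constant rate during phase $j$. Hence the demands are serviceable for all choices of direction.

The *oscillation* of a block is its largest signed flow minus its smallest. We can ensure that at time $t_{j+1}$ every $j$-block has oscillation at least $j/2$, for $0\le j<L$. This is trivial for $j=0$.

Suppose it holds for $j-1$. Given $x(t_j)$, choose each transfer so that the midranges of the flows in the two halves differ by at least $1$ afterwards. With the dispatch held at $x(t_j)$, the $j$-block then has oscillation at least $(j-1)/2+1$.

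During phase $j+1$, only the block's interior suppliers can change this oscillation. They change it by at most
$$2\tau_{j+1}\sum_{i=1}^j\frac{2^{j-i}}{\tau_i}\le\frac12 .$$
This completes the induction. At time $t_L$, some flow on the path has modulus at least $(L-1)/4$. ∎

## 6 Application to microgrids

### 6.1 Optimization problem

In the microgrid of [1], generator $i$ has a set-point $P_i$ and a droop coefficient $D_i>0$. Loads have $P_i\le0$ and $D_i=0$. At a synchronous steady state [16], the frequency deviation and the injections are
$$\omega=\frac{\sum_iP_i}{\sum_iD_i},\qquad m=P-\omega D .$$
The flows of Section 2 are the exact steady-state flows of this lossless model on an acyclic graph. On a meshed graph they are its DC approximation. We assume that steady state is reached within each time step.

The dispatch is now the vector of generator set-points, which is subject to the ramp limits. Balance is automatic. Given a frequency tolerance $\bar\omega>0$, redefine
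$$J=\max\Big\{\frac{|\omega|}{\bar\omega},\ \max_e\frac{|f_e|}{\bar f_e}\Big\},\qquad\Lambda=\max_{i\text{ supplier}}\frac{\bar\omega D_i+\sum_{e\ni i}\bar f_e}{\rho_i}.$$

**Corollary 6.1 (Droop-controlled microgrids).** With these definitions, Theorem 4.5 holds for the set-points of a microgrid on any connected graph.

*Proof.* For any $\xi\in\mathbb R^{N_{\rm s}}$, let $\|\xi\|_{\rm f}$ be the value of $J$ with set-points $\xi$ and no loads. Since $\xi_i=m_i+\omega D_i$, Lemma 2.1(i) holds for all $\xi$. Lemma 2.1(ii) holds by linearity. Section 4 now applies with the balance and zero-sum conditions deleted, and with $\omega$ treated as one more edge flow. ∎

### 6.2 On the heuristic distributed control approach

It is natural to try to generate the reference $z$ with the distributed law proposed in [1],
$$\dot m_i=-k(\phi_i-\phi_{\rm avg}),\qquad k>0 .\tag{6.1}$$
Here $\phi_i$ is the largest loading of a controllable edge that can be reached from supplier $i$ along the direction of flow. An edge is controllable if it has suppliers on both sides, and $\phi_{\rm avg}$ is the mean of the $\phi_i$ over the suppliers. Convergence is reported in [1] as a heuristic observation. The following example shows that the optimum need not be stable.

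**Proposition 6.2 (Instability of the consensus law).** There is an acyclic network with constant demands on which an optimal consensus equilibrium of (6.1) is unstable for every $k>0$. The $\phi_i$ are exact, and no supplier saturates near this equilibrium.

*Proof.* Take consumers $c_1,\dots,c_4$ with demands $14.5,1,1,1$, and a hub with zero demand.

- Join $28$ suppliers to the hub by edges of capacity $100$, and join the hub to $c_1$ by an edge $e_1$ of capacity $28$.
- For $j=2,3,4$, join a new supplier to $c_{j-1}$ by an edge of capacity $100$, and to $c_j$ by an edge $e_j$ of capacity $1$.
- Join one last supplier to $c_4$ by an edge of capacity $1$.

Let $e_1$ carry $14$, and let every other edge carry $1/2$ away from its supplier. All $32$ suppliers have $\phi_i=1/2$, so this is an equilibrium. It is optimal, because the two edges into $c_4$ have total capacity $2$.

Let $a_j$ be the deviation of the flow on $e_j$. Near the equilibrium, the deviations of the $\phi_i$ are $a_1/28$ for each of the first $28$ suppliers, and $a_2,a_3,a_4,-a_4$ for the others. Their mean is $\mu=(a_1+a_2+a_3)/32$. Conservation and (6.1) give
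$$\dot a_1=k(28\mu-a_1),\qquad\dot a_j-\dot a_{j-1}=k(\mu-a_j)\quad(j=2,3).$$
Thus $a=(a_1,a_2,a_3)$ satisfies
$$\dot a=\frac k{32}\begin{pmatrix}-4&28&28\\-3&-3&29\\-2&-2&-2\end{pmatrix}a .$$
The eigenvalues are $k$ times the roots of $32s^3+9s^2+7s+2$. Since $9\cdot7<32\cdot2$, the Routh–Hurwitz criterion gives two roots with positive real part. ∎

## 7 Conclusion

For linear flows without hard output bounds, a ramp headroom $\varepsilon$ replaces knowledge of the future at a worst-case congestion factor $\Theta(\varepsilon^{-1}\log^2n)$, for $n^{-\kappa}\le\varepsilon\le\kappa\ln n$. The upper bound holds on every connected graph and for every serviceable demand sequence. Exact forecasts over $n^\kappa$ steps do not improve its order, and affine policies cannot attain it for fixed $\varepsilon$. The constants and the run length in our construction are large, and we have not optimized or simulated them.

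#### Extension to distributed control

Each term of the price (4.5) depends only on the corrections seen by one edge or one supplier. The linear program (4.2), however, is global. It remains open whether the same guarantee is possible with only a few exchanges between neighbors per step. For acyclic networks and fixed $\varepsilon\le1$, a gap also remains between $\Omega(\log n)$ and $O(\log^2n)$.
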